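\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathfrak{D}}
\DeclareMathOperator{\ERT}{ERT}
\DeclareMathOperator{\SERT}{SERT}

\title{\textbf{Inverting the Euler-Radon Transform of Piecewise-Constant Images via a Half-Space Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Euler-Radon transform summarizes a grayscale image by its Euler integrals over half-spaces. Meng et al.\ proved that it is invertible, in every dimension, on compactly supported definable images with finitely many intensity values. We give a short proof of this theorem from the basic properties of the Euler characteristic. Because a closed half-space has Euler characteristic zero, one exchange of two integrals returns the intensity at any given point. No dual transform, homotopy argument, or correction term is needed. The proof also covers the smooth Euler-Radon transform on the same class, without a right-continuity hypothesis. Separately, we show that in every dimension $d\ge2$ there are distinct continuous semialgebraic images with the same transform, so the restriction to finitely many values cannot be dropped.\footnote{\textbf{Keywords:} Euler calculus; inversion formula; o-minimal structures. \textbf{Abbreviations:} ECT, Euler characteristic transform; ERT, Euler-Radon transform; SERT, smooth Euler-Radon transform.}
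\end{abstract}

\section{Introduction}

Images from medicine and the natural sciences are often replaced by topological summaries before they are compared statistically. A test based on a summary can detect only the differences that the summary retains. It is therefore useful to know when a summary determines the image, and why.

For binary images, a standard summary is the Euler characteristic transform (ECT) of \citet{turner2014}, which records the Euler characteristic of the part of a shape lying in each half-space. \citet{ghrist2018} and \citet{curry2022} proved that the ECT is injective on compact definable sets in all dimensions. Both used the inversion formula of \citet{schapira1995}. For grayscale images, \citet{jiang2020} proposed a weighted version of the ECT, and \citet{kirveslahti2023} proposed versions built from level sets and superlevel sets.

\citet{meng2023} introduced the Euler-Radon transform (ERT) and its smooth version (SERT), using the real-valued Euler integrals of \citet{baryshnikov2010}. Their main theorem (Theorem 3.5 therein) has two parts. The ERT is invertible on piecewise-constant grayscale images, and the SERT is invertible on those piecewise-constant images whose ERT is right continuous in the height variable. \citet{jimeng2023} later showed that this right continuity always holds. \citet{meng2023} left open whether the ERT is invertible on all grayscale images.

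This paper makes two contributions.
\begin{enumerate}
\item We give a simpler proof of both parts of the theorem, for all piecewise-constant grayscale images and all dimensions (Theorem~\ref{thm:main}). The proof produces an inversion formula with a single term, which involves only the half-spaces whose boundaries pass through the point being recovered, together with the total integral.
\item We show that the ERT is not invertible on the class of all grayscale images when $d\ge2$, and that it is when $d=1$ (Theorem~\ref{thm:continuous}). This result is not used in the first.
\end{enumerate}

Section~\ref{sec:ert} gives the idea, the definitions, and the inversion formula. Section~\ref{sec:existing} compares the argument with earlier ones and identifies what it borrows. Section~\ref{sec:example} works through an example. Section~\ref{sec:continuous} treats continuous intensities, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:proofs} contains the whole proof of invertibility, and Appendix~\ref{app:continuous} proves Theorem~\ref{thm:continuous}.

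\section{Inversion of the Euler-Radon Transform}\label{sec:ert}

\subsection{Outline}

A closed half-space of $\R^d$ is the disjoint union of an open half-space and a hyperplane. Its Euler characteristic is thus $(-1)^d+(-1)^{d-1}=0$, while that of $\R^d$ is $(-1)^d$. Hence, for $z\in\R^d$,
\begin{equation}\label{eq:key}
\chi\bigl(\{v\in\R^d:\ v\cdot z\le0\}\bigr)=
\begin{cases}
(-1)^d, & z=0,\\
0, & z\ne0.
\end{cases}
\end{equation}
To recover an image $g$ at a point $x$, integrate $g$ over $\{y: v\cdot(y-x)\le0\}$, and integrate the result over all $v\in\R^d$. If we integrate over $v$ first, Eq.~\eqref{eq:key} removes every point $y\ne x$ and leaves $(-1)^dg(x)$. The rest of this section supplies the definitions for this computation.

\subsection{Euler Calculus via Cells}

\paragraph*{Cells and the Euler Characteristic.}
Fix an o-minimal structure on $\R$ that contains the semialgebraic sets. Its members are called \emph{definable}, as are functions with definable graphs. Cells are built one coordinate at a time, starting from the point $\R^0$. Over an $(i_1,\dots,i_{n-1})$-cell, the graph of a continuous definable function is an $(i_1,\dots,i_{n-1},0)$-cell. The region strictly between two such functions $f_1<f_2$, where $f_1\equiv-\infty$ and $f_2\equiv+\infty$ are allowed, is an $(i_1,\dots,i_{n-1},1)$-cell. The dimension of an $(i_1,\dots,i_n)$-cell is $i_1+\dots+i_n$.

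The proof of invertibility quotes only the following two facts from \citet{vandendries1998}.
\begin{itemize}
\item[(F1)] Every definable set $A$ is a disjoint union of finitely many cells $C_1,\dots,C_k$ (Chapter 3, (2.11)).
\item[(F2)] The integer $\chi(A):=\sum_j(-1)^{\dim C_j}$ is independent of the partition and is preserved by definable bijections (Chapter 4, (2.2) and (2.4)).
\end{itemize}
These facts justify Eq.~\eqref{eq:key}: for $z\neq 0$, a linear bijection takes the set there to $\R^{d-1}\times(-\infty,0]$, which consists of one cell of dimension $d$ and one of dimension $d-1$.

\paragraph*{Euler Integration over Simple Functions.}
Call $f:\R^n\to\R$ \emph{simple} if it is definable and takes finitely many values. Its support may be unbounded. Put
\[
\int f\,d\chi:=\sum_{a\in f(\R^n)}a\,\chi\bigl(f^{-1}(a)\bigr).
\]
This integral is $\R$-linear, because $\chi$ is additive and any two simple functions are constant on the pieces of a common finite definable partition. We need the usual Fubini rule only for products, where it can be read off from the definition of a cell.

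\begin{lemma}\label{lem:fubini}
If $F$ is simple on $\R^m\times\R^n$, then both inner integrals below are simple functions of the remaining variable, and
\[
\int\Bigl(\int F(u,w)\,d\chi(w)\Bigr)d\chi(u)=\int F\,d\chi=\int\Bigl(\int F(u,w)\,d\chi(u)\Bigr)d\chi(w).
\]
\end{lemma}
\noindent The lemma is standard. Its proof is included in Appendix~\ref{app:fubini}.

\subsection{The Inversion Formula}

\paragraph*{Definitions of the ERT and SERT.}
We use the setting of \citet{meng2023}. Let $B\subseteq\R^d$ be the open ball of radius $R>0$ about the origin, and let $T=2R$. A \emph{grayscale image} is a bounded definable function $g:B\to\R$ whose support has positive distance from $\partial B$. We extend it by zero to $\R^d$. The class of grayscale images is $\D_{R,d}$. The subclass $\D^{pc}_{R,d}$ of \emph{piecewise-constant} images consists of those taking finitely many values.

For a bounded, compactly supported definable function $f$, the averaged Euler integral of \citet{baryshnikov2010} is
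\begin{equation}\label{eq:averaged}
\int f\,[d\chi]:=\lim_{n\to\infty}\frac1{2n}\int\bigl(\lfloor nf\rfloor+\lceil nf\rceil\bigr)\,d\chi .
\end{equation}
For $g\in\D_{R,d}$ and $(\nu,t)\in\Sph\times[0,T]$, the two transforms are
\begin{align*}
\ERT(g)(\nu,t)&:=\int g(y)\,\one\{y\cdot\nu\le t-R\}\,[d\chi(y)],\\
\SERT(g)(\nu,t)&:=\int_0^t\ERT(g)(\nu,\tau)\,d\tau-\frac tT\int_0^T\ERT(g)(\nu,\tau)\,d\tau .
\end{align*}

\paragraph*{Invertibility of the ERT and SERT.}
For $x\in B$ and $v\in\R^d$, select the following value of the transform, where $e_1$ is the first coordinate vector:
\[
E_x(v):=
\begin{cases}
\ERT(g)\bigl(v/\|v\|,\ R+x\cdot v/\|v\|\bigr), & v\ne0,\\
\ERT(g)(e_1,T), & v=0.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $R>0$.
\begin{itemize}
\item[(i)] The $\ERT$ is injective on $\D^{pc}_{R,d}$. For every $g\in\D^{pc}_{R,d}$ and $x\in B$, the function $E_x$ is simple and
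\begin{equation}\label{eq:inversion}
g(x)=(-1)^d\int_{\R^d}E_x(v)\,d\chi(v).
\end{equation}
\item[(ii)] The $\SERT$ is injective on $\D^{pc}_{R,d}$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:main} contains Theorem 3.5 of \citet{meng2023}, whose second part also assumes that $t\mapsto\ERT(g)(\nu,t)$ is right continuous.

\section{Existing Proofs}\label{sec:existing}

\paragraph*{The Original Proof.}
\citet{meng2023} work throughout with the nonlinear integral in Eq.~\eqref{eq:averaged}. They derive a partial additivity property from the trivialization theorem and a critical-value formula of \citet{bobrowski2012}. A second use of trivialization gives a Fubini theorem. They then compose the ERT with a dual transform, quote the kernel computation of \citet{ghrist2018}, and remove an additive constant by a limit at $\partial B$. In our proof, the limit in Eq.~\eqref{eq:averaged} is evaluated in the first line, after which every Euler integral is a finite sum.

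\paragraph*{Proofs for Integer-Valued Functions.}
The shortest earlier argument that we know is that of \citet[Theorem 5 of the arXiv version]{ghrist2018}; see \citet{ji2023} for a detailed account. It is stated for integer values and extends to simple functions by linearity. It introduces a dual kernel on $\Sph\times\R$ and computes the Euler characteristic of
\[
\{(\nu,t)\in\Sph\times\R:\ y\cdot\nu\le t\le x\cdot\nu\}.
\]
This set is a sphere if $y=x$. Otherwise it is compact and retracts onto a hemisphere, and homotopy invariance gives the value $1$. Schapira's formula then yields $(-1)^{d-1}g+\int g\,d\chi$, from which the constant has to be removed. \citet{curry2022} pass from half-spaces to hyperplanes, apply Schapira's formula on the affine Grassmannian, and use the Euler characteristics of two projective spaces.

In our proof, the count of two cells in Eq.~\eqref{eq:key} replaces these steps. There is no dual kernel and no Euler integration over the height $t$ in Eq.~\eqref{eq:inversion}. We need neither the topology of spheres or projective spaces nor the homotopy invariance of $\chi$ on compact sets. Since points $y\ne x$ contribute zero, there is no constant to remove.

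\paragraph*{Borrowed Ideas.}
Inverting a transform by exchanging two Euler integrals goes back to \citet{viro1988}, \citet{khovanskii1993}, and \citet{schapira1995}. Our proof keeps that step, and the simplification lies in the family over which we integrate. Working with all linear forms instead of unit vectors is familiar from the support functions of \citet{brocker2005}; see also \citet{bernig2007}. These record integrals over hyperplanes, for which the analogue of Eq.~\eqref{eq:key} does not vanish at $z\neq0$. Eq.~\eqref{eq:key} itself is classical. Its cohomological form underlies the Fourier--Sato transform of conic sheaves \citep[Section 3.7]{kashiwara1990}. \citet[Example 3.2]{ji2023} uses the same vanishing in the image variable, to show that the ECT annihilates constants; we use it in the direction variable. Finally, deducing right continuity from $\chi((t,t+\delta])=0$ is the argument of \citet[Theorem 3.1]{jimeng2023}. We use Lemma~\ref{lem:fubini} where they use trivialization.

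\section{A Proof-of-Concept Example}\label{sec:example}

Let $d=2$ and $R=2$, and let $g=a\one_K$, where $K$ is the unit circle and $a\in\R$. A closed half-plane meets $K$ in the empty set, in all of $K$, or in a closed arc (possibly a point). Its Euler integral is $0$ in the first two cases and $a$ in the third. Also $E_x(0)=0$. Thus $E_x$ equals $0$ on a cone $Z$ and $a$ elsewhere, and Eq.~\eqref{eq:inversion} returns $a(1-\chi(Z))$.
\begin{itemize}
\item If $\|x\|<1$, then $Z=\{0\}$, so $\chi(Z)=1$ and the result is $0$.
\item If $\|x\|=1$, then $Z$ is the closed ray spanned by $x$, so $\chi(Z)=0$ and the result is $a$.
\item If $\|x\|>1$, then $Z$ is the disjoint union of an open sector and the opposite closed sector, so $\chi(Z)=1+0$ and the result is $0$.
\end{itemize}

\section{Images with Continuous Intensities}\label{sec:continuous}

The proof of Theorem~\ref{thm:main} uses the finiteness of $g(B)$ to replace $[d\chi]$ by $d\chi$. The next result shows that some such restriction is needed. It answers the question raised after Theorem 3.5 of \citet{meng2023}.

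\begin{theorem}\label{thm:continuous}
Let $R>0$.
\begin{itemize}
\item[(i)] The $\ERT$ is injective on $\D_{R,1}$.
\item[(ii)] For every $d\ge2$, there is a one-parameter family of distinct continuous semialgebraic images in $\D_{R,d}$, with values in $[0,1]$, that all have the same $\ERT$ and hence the same $\SERT$.
\end{itemize}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:continuous}. The images in part (ii) consist of two bumps placed side by side. The transform of a bump with convex superlevel sets can be computed from the support functions of those sets. We deform the two bumps in opposite ways along hyperplanes that cut both, and the two changes in the transform cancel.

\section{Discussion}\label{sec:discussion}

On piecewise-constant images, the invertibility of both transforms comes from the Fubini rule and the cancellation of two cells of adjacent dimensions. For a closed half-space, this cancellation inverts the ERT. For a half-open interval, it lets us recover the ERT from the SERT.

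For continuous images in dimension $d\ge2$, Theorem~\ref{thm:continuous} shows that some distinct distributions cannot be separated by any test based only on the exact ERT. It would be interesting to know whether the ERT is injective on smaller classes of practical interest, such as continuous piecewise-linear images. Our examples do not decide this.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fubini}}\label{app:fubini}

\begin{proof}
By (F1) and linearity, it suffices to prove the first equality for the indicator $F$ of an $(i_1,\dots,i_{m+n})$-cell. By the definition of a cell, its projection $C'$ to $\R^m$ is an $(i_1,\dots,i_m)$-cell, and its fiber over each $u\in C'$ is an $(i_{m+1},\dots,i_{m+n})$-cell. The inner integral is therefore the simple function $(-1)^{i_{m+1}+\dots+i_{m+n}}\one_{C'}$, whose integral is $(-1)^{i_1+\dots+i_{m+n}}=\int F\,d\chi$. The other order follows because $(u,w)\mapsto(w,u)$ preserves $\chi$, by (F2).
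\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
(i) For a compactly supported simple function $f$,
\[
\int f\,[d\chi]=\lim_{n\to\infty}\sum_{a\in f(\R^d)}\frac{\lfloor na\rfloor+\lceil na\rceil}{2n}\,\chi\bigl(f^{-1}(a)\bigr)=\int f\,d\chi .
\]
Hence $E_x(v)=\int g(y)\,\one\{v\cdot(y-x)\le0\}\,d\chi(y)$ for every $v\in\R^d$; at $v=0$, both sides equal $\int g\,d\chi$. The integrand is a simple function of $(y,v)$. By Lemma~\ref{lem:fubini} and Eq.~\eqref{eq:key}, $E_x$ is simple and
\[
\int E_x(v)\,d\chi(v)=\int g(y)\,\chi\bigl(\{v:\ v\cdot(y-x)\le0\}\bigr)\,d\chi(y)=(-1)^dg(x).
\]

(ii) Fix $\nu$ and write $e(t)=\ERT(g)(\nu,t)$. By Lemma~\ref{lem:fubini}, both $e$ and
\[
\varphi(s):=\int g(y)\,\one\{y\cdot\nu+R=s\}\,d\chi(y)
\]
are definable with finitely many values, so they are step functions. Applying the lemma to $(y,s)\mapsto g(y)\,\one\{y\cdot\nu+R=s\le t\}$ gives $e(t)=\int\varphi\,\one_{(-\infty,t]}\,d\chi$. For $t<T$ and small $\delta>0$, the function $\varphi$ is constant on $(t,t+\delta]$, and this interval has Euler characteristic $0$. Thus $e(t+\delta)=e(t)$.

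It follows that $\SERT(g)(\nu,\cdot)$ has right derivative $e(t)-\frac1T\int_0^Te(\tau)\,d\tau$ at each $t\in[0,T)$. Since $e(0)=0$,
\[
e(t)=\partial_t^+\SERT(g)(\nu,t)-\partial_t^+\SERT(g)(\nu,0),\qquad 0\le t<T .
\]
Also $e(T)=e(t)$ for $t$ near $T$, because the support of $g$ has positive distance from $\partial B$. So $\SERT(g)$ determines $\ERT(g)$, which determines $g$ by (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

\subsection{Dimension One}

\begin{proof}[Proof of part (i)]
For $x\in B$, we have the pointwise identity
\[
\lfloor ng\one_{(-\infty,x]}\rfloor+\lfloor ng\one_{[x,\infty)}\rfloor-\lfloor ng\rfloor=\lfloor ng(x)\rfloor\,\one_{\{x\}},
\]
and likewise for ceilings. Eq.~\eqref{eq:averaged} gives
\[
g(x)=\ERT(g)(1,R+x)+\ERT(g)(-1,R-x)-\ERT(g)(1,T).\qedhere
\]
\end{proof}

\subsection{Higher Dimensions}

We use three standard facts.
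\begin{itemize}
\item[(a)] A nonempty convex definable subset of $\R^d$ has $\chi=1$ if it is compact and $\chi=(-1)^d$ if it is open. This follows from Lemma~\ref{lem:fubini} by induction on $d$. The projection to $\R^{d-1}$ is a set of the same kind, and the nonempty fibers are compact intervals or open intervals, respectively.
\item[(b)] If $f:\R^d\to[0,1]$ is definable and compactly supported, then
\[
\int f\,[d\chi]=\frac12\int_0^1\bigl(\chi(\{f\ge s\})+\chi(\{f>s\})\bigr)\,ds
\]
\citep{baryshnikov2010}. Indeed, $\lfloor nf\rfloor=\sum_{k=1}^n\one\{f\ge k/n\}$ and $\lceil nf\rceil=\sum_{k=0}^{n-1}\one\{f>k/n\}$. So Eq.~\eqref{eq:averaged} is a limit of Riemann sums for the two integrands, which are step functions by Lemma~\ref{lem:fubini}.
\item[(c)] If $H:\R^d\to\R$ is convex and positively homogeneous of degree one, then the set $K=\{x: x\cdot v\le H(v)\text{ for all }v\}$ is nonempty, compact, and convex, and $H(v)=\max_{x\in K}x\cdot v$ \citep[Theorem 1.7.1]{schneider2014}.
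\end{itemize}

\begin{proof}[Proof of part (ii)]
Dilations preserve half-spaces and $\chi$, so we may take $R=4$.

\emph{Step 1: Two opposite perturbations.} For $(\nu,\tau)\in\Sph\times\R$ and $|\varepsilon|\le1$, put
\[
\eta(\nu,\tau)=\Bigl(\max\bigl\{0,\ \tfrac1{100}-\nu_1^2-(\tau-\tfrac12)^2\bigr\}\Bigr)^3,
\qquad
F_\pm(\nu,\tau)=\tau\mp2\nu_1\pm\varepsilon\,\eta(\nu,\tau).
\]
These functions are semialgebraic and $C^2$, with $0\le\eta\le10^{-6}$ and $|\partial_\tau\eta|\le10^{-4}$. Where $\eta\ne0$ we have $|\nu_1|<\frac1{10}$ and $|\tau-\frac12|<\frac1{10}$. Hence, for both signs,
\begin{equation}\label{eq:window}
\eta(\nu,\tau)\ne0\quad\Longrightarrow\quad \tau\mp2\nu_1\in(\tfrac15,\tfrac45)\ \text{ and }\ F_\pm(\nu,\tau)\in(0,1).
\end{equation}
Since $\partial_\tau F_\pm\ge\frac12$, the map $F_\pm(\nu,\cdot)$ is an increasing bijection of $\R$. Let $h_\pm(\nu,\cdot)$ be its inverse. By the implicit function theorem, $h_\pm(\nu,r)$ is jointly $C^2$ in $(\varepsilon,\nu,r)$. It equals $r\pm2\nu_1$ if $\varepsilon=0$, and by Eq.~\eqref{eq:window} also if $r\notin[\frac15,\frac45]$.

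\emph{Step 2: The images.} Define continuous semialgebraic functions by
\[
\rho_\pm(x)=\max_{\nu\in\Sph}F_\pm(\nu,x\cdot\nu),
\qquad
g_\varepsilon=\max\{0,1-\rho_+\}+\max\{0,1-\rho_-\}.
\]
The sets
\[
K_\pm(r):=\{\rho_\pm\le r\}=\{x:\ x\cdot\nu\le h_\pm(\nu,r)\text{ for all }\nu\in\Sph\}
\]
are compact and convex. They are empty for $r<0$, and $K_\pm(1)$ are the disjoint closed unit balls about $\pm2e_1$. Hence $g_\varepsilon\in\D_{4,d}$ and $0\le g_\varepsilon\le1$.

We claim that, for all sufficiently small $|\varepsilon|$, the sets $K_\pm(r)$ with $r\in[0,1]$ are nonempty and
\begin{equation}\label{eq:support}
\max_{x\in K_\pm(r)}x\cdot\nu=h_\pm(\nu,r)\qquad\text{for all }\nu\in\Sph .
\end{equation}
For $r\notin[\frac15,\frac45]$ this is clear, since $K_\pm(r)$ is the ball of radius $r$ about $\pm2e_1$. For $r\in[\frac15,\frac45]$, let $H(v)=\|v\|\,h_\pm(v/\|v\|,r)$ and $H(0)=0$. By homogeneity, the Hessian of $H$ at $\nu\in\Sph$ annihilates $\nu$. When $\varepsilon=0$, it is $r$ times the identity on $\nu^\perp$. It is continuous in $(\varepsilon,\nu,r)$, so by compactness there is an $\varepsilon_0\in(0,1)$ such that it is positive definite on $\nu^\perp$ for all $|\varepsilon|\le\varepsilon_0$, $\nu\in\Sph$, $r\in[\frac15,\frac45]$, and both signs. Then $H$ is convex on every line that misses the origin. As $H$ is continuous and $d\ge2$, it is convex on every line. Fact (c) proves the claim. From now on, $|\varepsilon|\le\varepsilon_0$.

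\emph{Step 3: The images are distinct.} Let $e_2$ be the second coordinate vector. By Eq.~\eqref{eq:support}, for $r\in[0,1]$ the set $K_+(r)$ meets $\{x_2\ge\frac12\}$ exactly when $r\ge F_+(e_2,\frac12)=\frac12+10^{-6}\varepsilon$. So the maximum of $g_\varepsilon$ on $\{x_1>0,\ x_2\ge\frac12\}$ is $\frac12-10^{-6}\varepsilon$, which determines $\varepsilon$.

\emph{Step 4: The transforms agree.} Fix $(\nu,t)$, and put $\tau=t-R$ and $P=\{x: x\cdot\nu\le\tau\}$. For $0<r<1$, the set
\[
U_\pm(r):=\{\rho_\pm<r\}=\bigcup_{0\le r'<r}K_\pm(r')
\]
is nonempty, open, and convex. We have
\[
\{g_\varepsilon\ge1-r\}=K_+(r)\sqcup K_-(r),\qquad \{g_\varepsilon>1-r\}=U_+(r)\sqcup U_-(r).
\]
By Eq.~\eqref{eq:support}, $K_\pm(r)$ meets $P$ exactly when $h_\pm(-\nu,r)\ge-\tau$. Likewise, the open convex set $U_\pm(r)\setminus P$ is empty exactly when $h_\pm(\nu,r)\le\tau$. Fact (a) and the additivity of $\chi$ give
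\[
\chi\bigl(K_\pm(r)\cap P\bigr)=\one\{r\ge F_\pm(-\nu,-\tau)\},
\qquad
\chi\bigl(U_\pm(r)\cap P\bigr)=(-1)^d\,\one\{r\le F_\pm(\nu,\tau)\}.
\]
Let $c(u)=\min\{1,\max\{0,u\}\}$ and $S=c\circ F_++c\circ F_-$. Applying fact (b) to $g_\varepsilon\one_P$, with $s=1-r$, we obtain
\[
\ERT(g_\varepsilon)(\nu,t)=\tfrac12\bigl(2-S(-\nu,-\tau)+(-1)^dS(\nu,\tau)\bigr).
\]
Where $\eta=0$, neither $F_+$ nor $F_-$ depends on $\varepsilon$. Where $\eta\ne0$, Eq.~\eqref{eq:window} gives $S=F_++F_-=2\tau$. Thus $S$, and with it $\ERT(g_\varepsilon)$, is independent of $\varepsilon$.
\end{proof}

\end{document}
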